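# On Recovering the Full Posterior from Any Near-Bayes Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that is nearly Bayes-optimal on an unknown distribution of tasks carries information about that distribution, although it only reports a point estimate. Wang and Holmes (2024) showed that the posterior can be recovered from such an algorithm if it is also online, stable, approximately a martingale, and near-optimal at larger sample sizes. We prove that none of these properties is needed when the task distribution is log-concave or close to it. In regular models of growing dimension, an arbitrary black box that is near-optimal at a single sample size determines the joint posterior in Wasserstein distance. The method fits the prior whose posterior mean best imitates the algorithm on subsamples of the one observed dataset. Its error decays logarithmically in the excess risk. We show that a logarithmic rate and some condition on the task distribution are both unavoidable. We also prove, in arbitrary models, that near-optimality of stable permutation-invariant algorithms extends from one sample size to larger ones.

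## 1 Introduction

Many successful learning algorithms have no known Bayesian counterpart, and so come without a principled measure of epistemic uncertainty. Wang and Holmes (2024) proposed to derive one from their success. If an algorithm $\mathcal A$ does well across tasks $\theta_0$ drawn from some unknown distribution $\pi$, one may postulate that it is **near-Bayes optimal**:

$$
\mathbb E|\mathcal A(z_{1:n})-\theta_0|^2=\inf_{\mathcal A'}\mathbb E|\mathcal A'(z_{1:n})-\theta_0|^2+e_n^2, \tag{1}
$$

where $e_n^2$ is a small fraction of the infimum. The goal is then to approximate the posterior $\pi(\cdot\mid z_{1:n})$ using $\mathcal A$ in place of $\pi$.

Their theorem achieves this with a martingale posterior, but it needs much more than (1). The algorithm must be a Lipschitz online recursion and an approximate martingale. It must also stay near-optimal at sample sizes far beyond $n$. AutoML systems and closed services, which motivate the problem, offer no such guarantees.

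The obstacle is that (1) constrains $\mathcal A$ only on genuine datasets of size $n$. It says nothing about larger datasets, and in high dimensions even good synthetic data can be told apart from real data. Moreover, in dimension $d$ the Bayes risk is typically of order $d/n$. So (1) allows $ne_n^2$ to diverge, and arguments based on total variation give nothing.

We show that (1) is nevertheless enough. Suppose that the model is regular, that $d$ is small relative to $n$, and that $\pi$ is log-concave. We run $\mathcal A$ on subsamples of the data, using a few extra observations, and fit the log-concave prior $\hat\pi$ whose posterior means best match the outputs. Then

$$
e_n^2=o(d/n)\quad\Longrightarrow\quad \mathbb E\,W_2^2\big(\pi(\cdot\mid z_{1:n}),\,\hat\pi(\cdot\mid z_{1:n})\big)=o(d/n).
$$

Nothing else is assumed about $\mathcal A$. The prior may be as informative as the data, so the posterior need not be approximately Gaussian. In Gaussian models the restriction on $d$ disappears.

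As a further contribution, we revisit the algorithms used in martingale posteriors. In an arbitrary model, we give conditions under which their efficiency at larger sample sizes follows from (1).

§2 gives the background. §3 presents the main result, lower bounds and examples, §4 treats general models, and §5 concludes. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Background

**Notations.** $|\cdot|$ is the Euclidean, Frobenius or Hilbert norm, and $\|X\|_2:=(\mathbb E|X|^2)^{1/2}$. $W_2$ is the 2-Wasserstein distance, and $\lesssim$ denotes inequality up to a constant.

**Bayesian modelling.** Let $\theta_0\sim\pi$, and let $z_1,z_2,\ldots$ be i.i.d. from $p_{\theta_0}$. Expectations average over both. Write $\pi_j$ for the posterior given $z_{1:j}$ and $\bar\theta_j$ for its mean. The *radius* of the posterior and the *excess error* of $\mathcal A$ are

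$$
\varepsilon_j:=\|\bar\theta_j-\theta_0\|_2,\qquad e_j:=\|\mathcal A(z_{1:j})-\bar\theta_j\|_2 .
$$

By orthogonality this $e_n$ is the one in (1). The algorithm may be randomised.

**Martingale posteriors.** A martingale posterior (MP; Fong et al., 2023) alternates between simulating an observation from the current fit and refitting. It reports the law of the final estimate. Wang and Holmes prove that the MP stopped at sample size $N$ has mean squared $W_2$ error $o(\varepsilon_n^2)+O(\varepsilon_N^2)$. Besides the structural conditions above, they assume $e_j\ll\varepsilon_j$ for every $n\le j\le N$.

**Posteriors from black boxes?** Under (1) alone the MP can fail completely, since $\mathcal A$ may be arbitrary on datasets of size $n+1$. We therefore query $\mathcal A$ only on datasets distributed exactly as $z_{1:n}$. The question is whether its answers on those datasets determine the whole posterior.

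## 3 Posterior Recovery with Arbitrary Near-Optimal Algorithms

### 3.1 Setup and Main Result

**Analysis setup.** Let $\Theta\subset\mathbb R^d$ be closed and convex, with diameter $D\le\infty$. Let $\ell(z,\theta)$ be the log-likelihood, twice continuously differentiable in $\theta$. Terms free of $\theta$ may be dropped, so in supervised learning the input distribution need not be known.

The first assumption concerns the model. Its lower bounds fix the scale of $\theta$.

**Assumption 1 (regular model).** There are $\kappa\ge1$, $\tau\in[0,1/2]$ and $\zeta\ge0$ such that the following hold for each $\theta_0\in\Theta$ and i.i.d. $z,z_{1:n}\sim p_{\theta_0}$.

1. The score $s=\nabla\ell(z,\theta_0)$ satisfies $\mathrm{Cov}(s)\succeq I$ and $\mathbb E|s|^4\le\kappa^2d^2$.
2. $-\mathbb E\nabla^2\ell(z,\theta)\succeq I$ on $\Theta$, and with probability at least $1-\zeta$,

$$
\sup_{\theta\in\Theta}\Big\|\frac1n\sum_{i=1}^n\nabla^2\ell(z_i,\theta)-\mathbb E\nabla^2\ell(z,\theta)\Big\|_{op}\le\tau. \tag{2}
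$$

We set $\zeta D^2=0$ when $\zeta=0$. The second assumption places the task distribution in a large nonparametric class.

**Assumption 2 (regular task distribution).** The prior $\pi$ is *$L$-regular* for a known $L\ge1$. That is, for each $t\ge n/2$ and each continuous $t$-strongly convex $U$ on $\Theta$, the probability measure $\mu\propto e^{-U}\pi$ satisfies the log-Sobolev inequality $\mathrm{Ent}_\mu(f^2)\le(2L/t)\,\mathbb E_\mu|\nabla f|^2$.

Every log-concave prior is 1-regular, by the Bakry–Émery criterion. This includes Gaussian, Laplace, total-variation and nuclear-norm priors, and uniform priors on convex sets. A prior whose density relative to a log-concave one lies in $[a,La]$ is $L$-regular, by the Holley–Stroock principle (see Bakry et al., 2014, for both facts).

The procedure uses $k=\delta n$ extra observations, where $0<\delta\le1$.

**Algorithm 1 (Bayesian counterpart of $\mathcal A$).**

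1. For $i\le k$, pair $z_i$ with $z_{n+i}$ and label the two members $+$ and $-$ at random. For $\sigma\in\{\pm1\}^k$, let $z_\sigma$ consist of member $\sigma_i$ of each pair, followed by $z_{k+1:n}$.
2. Using only the labelled pairs and $z_{k+1:n}$, find an $L$-regular prior $\hat\pi$ that approximately minimises
$$
J(\pi'):=\mathbb E_\sigma\Big|\mathcal A(z_\sigma)-\int\theta\,\pi'(d\theta\mid z_\sigma)\Big|^2 .
$$
The average is over uniform $\sigma$ and any randomness in $\mathcal A$.
3. Return $\hat\pi_n:=\hat\pi(\cdot\mid z_{1:n})$.

**Main result.**

**Theorem 1 (proof in App. B.2).** *Let Assumptions 1–2 hold and let $\mathcal A$ be any algorithm. Let $\eta\in(0,1/2]$ satisfy*

$$
\eta\ \ge\ \max\Big\{\frac{ne_n^2}{d},\ \sqrt{\frac dn},\ \tau^2,\ \frac{n\zeta D^2}{d}\Big\},
$$

*and let step 2 be solved to within $\eta d/n$. Then, for a constant $C$ depending only on $(L,\kappa)$,*

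$$
\mathbb E\,W_2^2(\pi_n,\hat\pi_n)\ \le\ C\,\frac dn\left(\frac{\log(2/\delta)}{\log(1/\eta)}\right)^{1/L}. \tag{3}
$$

Only the first entry of the maximum involves the algorithm. The others depend on the model alone. The error is $o(d/n)$ as $\eta\to0$, and the fraction $\delta$ of extra data may tend to zero slowly. By the van Trees inequality, $\varepsilon_n^2\gtrsim d/n$ for smooth priors whose Fisher information has trace $O(nd)$. The error is then negligible compared with the radius of the posterior.

Although $\hat\pi$ is fitted to one dataset from an infinite-dimensional class, (3) has no complexity term. The proof shows that *every* regular prior that imitates $\mathcal A$ on the subsamples has nearly the right posterior. Its key step is a dimension-free backward uniqueness estimate: two regular priors whose posterior means agree near the observed data continue to agree as further information arrives.

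For fixed $\eta$, polynomially many calls to $\mathcal A$ suffice (App. B.3). We do not know how to solve step 2 in polynomial time.

The next result shows that neither the logarithm nor Assumption 2 can be removed. A *procedure* is any map from $z_{1:2n}$ and a complete description of $\mathcal A$ to a distribution $\hat\pi_n$.

**Theorem 2 (proof in App. B.4).** *Let $z_i\sim\mathcal N(\theta_0,I_d)$ and let $n$ be arbitrary.*

*(a) Let $d=1$, $L\ge1$ and $\eta\le1/e$. There are two $L$-regular priors, and an algorithm with $e_n^2\le\eta/n$ under both, such that every procedure satisfies, under one of them,*

$$
\mathbb E\,W_2^2(\pi_n,\hat\pi_n)\ \ge\ \frac{c_L}{n\log^{\beta}(1/\eta)}.
$$

*Here $c_L>0$, and $\beta=1$ if $L>1$, while $\beta=3$ if $L=1$.*

*(b) For all large even $d$ there are two priors, and an algorithm with $e_n^2\le e^{-d/20}d/n$ under both, such that every procedure has $\mathbb E\,W_2^2(\pi_n,\hat\pi_n)\ge d/(200n)$ under one of them.*

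In particular, the exponent $1/L$ in (3) becomes optimal as $L\downarrow1$.

### 3.2 Examples

#### 3.2.1 Classification with an Unknown Input Distribution

Consider logistic regression with $\Theta$ a ball of fixed radius. Let the inputs be sub-Gaussian, with $\mathbb E xx^\top\succeq I$, and let $d=o(n/\log n)$. After a constant rescaling of $\theta$, Assumption 1 holds with $\tau^2\lesssim d\log n/n$ and $\zeta\le n^{-2}$ (App. B.5).

Hence, for every log-concave $\pi$, any estimator of the coefficients with $e_n^2=o(d/n)$ yields the joint posterior with squared error $o(d/n)$. No synthetic inputs or labels are used.

#### 3.2.2 Gaussian Models in Arbitrary Dimension

Let $z_i\sim\mathcal N(\theta_0,I_d)$, with no restriction on $d$. The law of $z_{1:n}$ given $S=\sum_{i\le n+k}z_i$ is free of $\theta_0$. In the definition of $J$, replace $z_\sigma$ by a draw from this law.

Fix $N\ge n$. Extend such a draw to size $N$ using the posterior predictive of $\pi'$, and let $R(\pi')^2$ be the expected trace of the resulting posterior covariance, given $S$. Put

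$$
K=\exp\Big(11L\,(2N/n)^L\log\frac{2(L+1)}{\delta}\Big).
$$

**Corollary 3 (proof in App. B.5).** *Under Assumption 2, let $\hat\pi$ be a function of $S$ that minimises $K\sqrt{J(\pi')}+2R(\pi')$ over $L$-regular priors, to within $\iota$. Then for any algorithm,*

$$
\big(\mathbb E\,W_2^2(\pi_n,\hat\pi_n)\big)^{1/2}\le 2Ke_n+4\varepsilon_N+\iota .
$$

The dimension does not appear. Suppose that $\delta$ is fixed, that $e_n=o(\varepsilon_n)$, and that $\varepsilon_N\lesssim(n/N)^a\varepsilon_n$ for some $a>0$, as in nonparametric regression. Letting $N/n$ grow slowly gives squared error $o(\varepsilon_n^2)$. This is the conclusion of Wang and Holmes, now for an arbitrary black box.

## 4 Efficiency across Sample Sizes in General Models

We now drop Assumptions 1–2. The model is arbitrary, $\theta$ lies in a separable Hilbert space, and $\hat\theta_j=\mathcal A(z_{1:j})$ is deterministic and square-integrable.

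**Theorem 4 (proof in App. B.6).** *Let $\mathcal A$ be invariant to the order of the data. Suppose that for some $L\ge1$ and $B,r\ge0$, and all $n\le j<2N$:*

1. *almost surely, $\mathrm{Var}_{\theta\sim\pi_j}(\mathbb E_\theta\varphi)\le(L/j)\,\mathbb E_{\theta\sim\pi_j}\mathrm{Var}_\theta(\varphi)$ for all square-integrable statistics $\varphi(z)$;*
2. *$\|\mathbb E(\hat\theta_{j+1}\mid z_{1:j})-\hat\theta_j\|_2^2\le(B/j)^2(e_j^2+r^2)$.*

*Then there is $C=C(L,B)$ such that, for each $p\ge1$ with $Cp(N/n)^L\le n$,*

$$
\max_{n\le j\le N}e_j\ \le\ \exp\big(Cp(N/n)^L\big)\,(e_n+r)+2^{-p}e_{2N}.
$$

Condition 1 says that epistemic variance is $O(1/j)$ times aleatoric variance. It holds with $L=1$ for Dirichlet processes. By the Cramér–Rao inequality, it also holds in smooth models where the Fisher information is at most $I$ and $\pi_j$ has Poincaré constant at most $L/j$. For step sizes $O(1/j)$, condition 2 follows from the assumption "stability II" of Wang and Holmes, with $r=0$ in both of their examples.

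For bounded $N/n$ and $n\to\infty$, the conditions $e_n+r=o(\varepsilon_n)$ and $e_{2N}=O(\varepsilon_n)$ thus give $e_j=o(\varepsilon_n)$ throughout $[n,N]$. Efficiency over this range can therefore be inferred from near-optimality at size $n$. Order invariance is essential, as shown by the rule that reports $\bar\theta_n$ and ignores all later data.

## 5 Conclusion

For regular task distributions and models, near-Bayes optimality at one sample size determines the joint posterior, whatever the algorithm does elsewhere. The stability that earlier theory required of the algorithm can be supplied by the unknown Bayes rule. The main open problem is to make the recovery computationally efficient.

# Appendix

## A Additional Discussions

### A.1 Limitations and Future Work

Theorem 1 is an information-theoretic result, and we report no experiments. Its hypotheses are not nested with those of Wang and Holmes, who impose no shape condition on $\pi$ and obtain polynomial rates for their class of algorithms. Theorem 2 shows that both advantages must be given up once arbitrary algorithms are allowed. Assumption 1 excludes deep networks as the *model*, although $\mathcal A$ itself may be one. The best exponent in (3) for a fixed $L$ is open.

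### A.2 Related Work

The problem, the postulate and the error criterion are those of Wang and Holmes (2024). Other reductions from sampling to estimation need accuracy along a whole range of sample sizes or noise levels. They require either a small total error (Chen et al., 2023; Ye and Namkoong, 2024) or a Lipschitz estimator (El Alaoui et al., 2022; Montanari and Wu, 2023). Our coupling in App. B.1 follows the latter works.

Manor and Michaeli (2024) obtain posterior moments by differentiating an exact Gaussian denoiser, but (1) gives no control of derivatives. Polson and Zantedeschi (2026) and Bergna et al. (2026) show that first moments or marginal predictions need not identify epistemic uncertainty. We use the variation of the estimates across subsamples, together with regularity of $\pi$.

The backward uniqueness argument uses the logarithmic convexity and frequency methods of Agmon and Nirenberg (1967) and Poon (1996). Its closest precursor is Theorem 2.4 of Klartag and Putterman (2023), on Rayleigh quotients along the stochastic localisation (Eldan, 2013) of one log-concave measure. That method also yields dimension-free polynomial approximation, announced by Bizeul and Klartag (see arXiv:2612.27425, Theorem 40). We compare two measures and start the process from a resampling distribution, which allows one of them to be fitted to the data.

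Paired samples appear in Steinke and Zakynthinou (2020). Lemma 6 uses the method of Eldan et al. (2020), and Theorem 2(b) uses the soft covering idea of Wyner (1975). Inequality (13) is the comparison of up and down walks of Kaufman and Oppenheim (2020) and Alev and Lau (2020), written for exchangeable data.

## B Deferred Proofs

### B.1 Posterior Means Determine Stable Measures

Let $\mu$ be a probability measure on $\mathbb R^d$ with finite Laplace transform. For $t\ge1$ and $y\in\mathbb R^d$, define

$$
\mu_{t,y}(dx)=Z(t,y)^{-1}e^{\langle y,x\rangle-(t-1)|x|^2/2}\,\mu(dx).
$$

Its mean is $m=\nabla\log Z$ and its covariance is $C=\nabla m$. Call $\mu$ *$L$-stable* if $C(t,y)\preceq(L/t)I$ for all $t\ge1$ and all $y$.

Given a law $q$, draw $Y_1\sim q$ and $X\sim\mu_{1,Y_1}$. Put $Y_t=Y_1+(t-1)X+B_{t-1}$, where $B$ is an independent Brownian motion. By Bayes' rule, the law of $X$ given the path up to time $t$ is $\mu_{t,Y_t}$. By the innovations theorem,

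$$
dY_t=m(t,Y_t)\,dt+dW_t \tag{4}
$$

for a Brownian motion $W$. Set $R_T(\mu)^2=\mathbb E\,\mathrm{tr}\,C(T,Y_T)$, which is at most $Ld/T$ for $L$-stable $\mu$. Primes will refer to a second measure $\mu'$.

**Proposition 5.** *Let $\mu,\mu'$ be $L$-stable, and let $q$ be Gaussian with covariance $\succeq\delta I$, where $0<\delta\le1$. For every $T\ge1$,*

$$
\|W_2(\mu_{1,Y_1},\mu'_{1,Y_1})\|_2\le K_T\|m(1,Y_1)-m'(1,Y_1)\|_2+2R_T(\mu)+2R_T(\mu'),
$$

*where $K_T=\exp\big(11L(2T)^L\log\frac{L+1}{\delta}\big)$.*

*Proof.* Put $v=\delta/(L+1)\le1/2$.

**Step 1: the law of $Y_t$.** Integrating out $X$ shows that $Y_t$ has density

$$
q_t=Z(t,\cdot)\,e^{-U_t},\qquad e^{-U_t}=\frac{q}{Z(1,\cdot)}*\mathcal N(0,(t-1)I).
$$

We claim that

$$
0\preceq\nabla^2U_t\preceq(t-1+v)^{-1}I. \tag{5}
$$

At $t=1$ this holds because $1/\delta+L\le1/v$. For $t>1$, convexity follows from Prékopa's theorem. Write $s=t-1$. Then $\nabla^2U_t(y)=I/s-\Sigma/s^2$, where $\Sigma$ is the covariance of the density proportional to $e^{-U_1(x)-|x-y|^2/(2s)}$. The Cramér–Rao inequality gives $\Sigma\succeq(1/v+1/s)^{-1}I$, which proves (5).

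Stability bounds the Hessian of the log-Laplace transform of each $\mu_{t,y}$. These measures are therefore uniformly sub-Gaussian about their means, and each $y$-derivative of $m$ or $m'$ of positive order is bounded. Also, $\nabla\log q_t$ has linear growth and $Y_t$ has all moments. This justifies Itô's formula and the integrations by parts below.

**Step 2: a frequency inequality.** Let $\mathcal G=\partial_t+\frac12\Delta+m\cdot\nabla$. Both $Z$ and $Zm$ are annihilated by $\partial_t+\frac12\Delta$, so $\mathcal Gm=0$. Likewise $\partial_tm'+\frac12\Delta m'+C'm'=0$. Thus $w=m-m'$ satisfies

$$
\mathcal Gw=f:=-C'w,\qquad \mathcal G\nabla w_i=\nabla f_i-C\nabla w_i .
$$

Append a constant coordinate $\xi>0$ to $w$ and a zero coordinate to $f$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(q_t)$. Define

$$
H=\|w\|^2>0,\qquad \mathcal E=\|\nabla w\|^2,\qquad F=\mathcal E/H .
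$$

Itô's formula gives $\dot H=\mathcal E+2(w,f)$. Since $0\preceq C'\preceq(L/t)I$,

$$
F-2L/t\ \le\ \tfrac{d}{dt}\log H\ \le\ F. \tag{6}
$$

Let $\mathcal L=\Delta+\nabla\log q_t\cdot\nabla$, and write $Q[\nabla w]=\sum_i\nabla w_i^\top Q\nabla w_i$ for a matrix field $Q$. The integrated Bochner formula is

$$
\|\mathcal Lw\|^2=\|\nabla^2w\|^2+\mathbb E(\nabla^2U_t-C)[\nabla w].
$$

With $u=f-\mathcal Lw$, Itô's formula and integration by parts give

$$
\begin{aligned}
\dot{\mathcal E}&=\|\nabla^2w\|^2+2(\nabla w,\nabla f)-2\,\mathbb E\,C[\nabla w]\\
&=\|u\|^2-\|f\|^2-\mathbb E(\nabla^2U_t+C)[\nabla w].
\end{aligned}
$$

Moreover $\mathcal E=(w,u)-(w,f)$ and $\dot H=(w,u)+(w,f)$. Hence $\mathcal E\dot H\le(w,u)^2\le H\|u\|^2$. Combining these facts with (5),

$$
\dot F\ge-\Big(\frac1{t-1+v}+\frac Lt\Big)F-\frac{L^2}{t^2}.
$$

The derivative of $(t-1+v)t^LF(t)$ is therefore at least $-L^2t^{L-1}$. For $1\le s\le t$ this gives

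$$
F(s)\le\frac{t^L\,(tF(t)+L)}{(s-1+v)\,s}.
$$

We have $\int_1^\infty\frac{ds}{s(s-1+v)}=\frac{\log(1/v)}{1-v}\le2\log(1/v)$. By (6), the function $h=\sqrt H$ thus satisfies

$$
\log\frac{h(t)}{h(1)}\le t^L\,(tF(t)+L)\log(1/v). \tag{7}
$$

**Step 3: a coupling.** Let $Y'$ solve (4) with $m'$ in place of $m$, using the same $Y_1$ and $W$. Put

$$
g(t)=\|m(t,Y_t)-m'(t,Y'_t)\|_2,\qquad R=R_T(\mu)+R_T(\mu').
$$

Both means are martingales. So $g$ is nondecreasing and $g(2T)\le g(T)+R$. Drawing from $\mu_{T,Y_T}$ and $\mu'_{T,Y'_T}$ couples $\mu_{1,Y_1}$ with $\mu'_{1,Y_1}$, and therefore

$$
\|W_2(\mu_{1,Y_1},\mu'_{1,Y_1})\|_2\le g(T)+R. \tag{8}
$$

The map $m'(t,\cdot)$ is $(L/t)$-Lipschitz, and $\|Y_t-Y'_t\|_2\le\int_1^tg$. Hence

$$
g(t)\le h(t)+\frac Lt\int_1^tg,\qquad h(t)\le\xi+(1+L)g(t).
$$

Grönwall's lemma gives $\int_1^Tg\le\int_1^T(T/s)^Lh(s)\,ds$. With $p=2L+1$, it follows that

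$$
h(s)\le h_*(s/T)^p\ \text{ on }[1,T]\quad\Longrightarrow\quad g(T)\le(1+L)h_* . \tag{9}
$$

**Step 4: two cases.** Let $t_*$ maximise $h(t)/t^p$ on $[1,2T]$.

If $t_*=2T$, apply (9) with $h_*=2^{-p}h(2T)$. Since $(1+L)^22^{-p}\le1/2$, we get $g(T)\le\frac12(g(T)+R+\xi)$. Thus $g(T)\le R+\xi$.

If $t_*<2T$, then $\frac{d}{dt}\log H(t_*)\le2p/t_*$. By (6), $t_*F(t_*)+L\le9L$. Apply (7), and then (9) with $h_*=T^ph(t_*)$:

$$
g(T)\le(2T)^{2L+1}\exp\big(9L(2T)^L\log(1/v)\big)\,h(1)\le K_T\,h(1).
$$

Insert either bound into (8) and let $\xi\to0$. ∎

### B.2 Proof for Theorem 1

We first couple the subsampling noise with a Gaussian.

**Lemma 6.** *Let $g_1,\ldots,g_k$ be i.i.d. centred vectors with covariance $\Sigma\succeq\lambda I$, measurable with respect to a $\sigma$-field $\mathcal F$. On an extended space there is a pair $(\sigma,G)$ such that, given $\mathcal F$, $\sigma$ is uniform on $\{\pm1\}^k$ and $G\sim\mathcal N(0,k\Sigma)$, and*

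$$
\mathbb E\Big|\sum_i\sigma_ig_i-G\Big|^2\le4\big(k\,\mathbb E|g_1|^4\,\mathrm{tr}\,\Sigma/\lambda\big)^{1/2}.
$$

*Proof.* Take independent Brownian motions $B_i$, independent of $\mathcal F$, with exit times $T_i$ from $[-1,1]$. Set $\sigma_i=B_i(T_i)$. Since $\mathbb ET_i=1$ and $\mathbb ET_i^2=5/3$, the function $p_t=\mathbb P(T_i>t)$ has integral 1 and is at most $2/t^2$.

Let $\Gamma_t=\sum_ig_ig_i^\top\mathbf 1\{t<T_i\}$, so that $\mathbb E\Gamma_t=kp_t\Sigma$. In a filtration containing $\mathcal F$ at time zero, we can write $\sum_i\sigma_ig_i=\int_0^\infty\Gamma_t^{1/2}dW_t$ for a Brownian motion $W$. Put $G=\int_0^\infty(\mathbb E\Gamma_t)^{1/2}dW_t$, which has the required conditional law.

For $P\succeq0$ and $Q\succ0$,

$$
|P^{1/2}-Q^{1/2}|^2\le\min\big\{|P-Q|^2/\lambda_{\min}(Q),\ \mathrm{tr}P+\mathrm{tr}\,Q\big\}.
$$

The first bound follows by writing $P-Q=P^{1/2}(P^{1/2}-Q^{1/2})+(P^{1/2}-Q^{1/2})Q^{1/2}$ in the two eigenbases. Also $\mathbb E|\Gamma_t-\mathbb E\Gamma_t|^2\le kp_t\mathbb E|g_1|^4$. By Itô's isometry, the error is at most

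$$
\int_0^\infty\min\big\{\mathbb E|g_1|^4/\lambda,\ 4k\,\mathrm{tr}\,\Sigma/t^2\big\}\,dt,
$$

which equals the stated bound. ∎

We use two standard consequences of a log-Sobolev inequality $\mathrm{Ent}_\mu(f^2)\le2c\,\mathbb E_\mu|\nabla f|^2$:

$$
\mathrm{Cov}(\mu)\preceq cI,\qquad W_2(\nu,\mu)\le c\,(\mathbb E_\nu|\nabla\psi|^2)^{1/2}\quad\text{for }\nu\propto e^{\psi}\mu. \tag{10}
$$

The second combines it with the implied inequality $W_2^2(\nu,\mu)\le2c\,\mathrm{KL}(\nu\|\mu)$ (Otto and Villani, 2000; Gozlan, 2009).

Below, constants depend only on $(L,\kappa)$, and $\rho=\sqrt{d/n}$. Step 2 of the algorithm can be made measurable, because $J$ is weakly continuous in $\pi'$ and it suffices to search a countable dense set of regular priors.

Let $\mathcal F$ be generated by $\theta_0$, the labelled pairs and $z_{k+1:n}$. Then $\hat\pi$ is $\mathcal F$-measurable. The training set is $z_\sigma$ for a uniform $\sigma$ independent of $\mathcal F$. For a prior $\pi'$, write $\pi'_\sigma$ for its posterior given $z_\sigma$ and $m'_\sigma$ for the posterior mean.

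**Step 1: the means agree.** We have $\mathbb EJ(\pi)=e_n^2\le\eta\rho^2$, and so $\mathbb EJ(\hat\pi)\le2\eta\rho^2$. By the triangle inequality,

$$
\|\hat m_\sigma-m_\sigma\|_2\le3\sqrt\eta\,\rho. \tag{11}
$$

This is the only place where $\mathcal A$ is used.

**Step 2: reduction to linear tilts.** Let $\ell_\sigma$ be the log-likelihood of $z_\sigma$. Define

$$
\bar\ell=\tfrac12(\ell_\sigma+\ell_{-\sigma}),\qquad \psi_\sigma=\tfrac12(\ell_\sigma-\ell_{-\sigma}),\qquad V_\sigma=\nabla\psi_\sigma(\theta_0)=\sum_{i\le k}\sigma_ig_i .
$$

Here $g_i$ is half the difference of the two scores in pair $i$, and $\bar\ell$ does not depend on $\sigma$. For an $L$-regular prior $\pi'$, let $\mu'_y\propto e^{\bar\ell(\theta)+\langle y,\theta\rangle}\pi'$.

Call the outcome *good* if both $z_\sigma$ and $z_{-\sigma}$ satisfy (2). Each is an i.i.d. sample of size $n$, so this has probability at least $1-2\zeta$. On the good event, $\ell_\sigma$ and $\bar\ell$ are $(n/2)$-strongly concave, and $|\nabla\psi_\sigma(\theta)-V_\sigma|\le\tau n|\theta-\theta_0|$.

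Since $\pi'_\sigma\propto e^{\psi_\sigma(\theta)-\langle V_\sigma,\theta\rangle}\mu'_{V_\sigma}$, (10) with $c=2L/n$ gives, on the good event and for every $y$,

$$
W_2(\pi'_\sigma,\mu'_y)\le2L\tau\big(|m'_\sigma-\theta_0|+\sqrt{2L}\,\rho\big)+\frac{2L}{n}|V_\sigma-y| .
$$

Off the good event we bound all distances by $D$.

Given $\theta_0$, the $g_i$ are centred, with covariance $\Sigma\succeq I/2$, $\mathbb E|g_i|^4\le\kappa^2d^2$ and $\mathrm{tr}\,\Sigma\le\kappa d$. Lemma 6, applied conditionally on $\theta_0$, supplies $G$ with

$$
n^{-2}\,\mathbb E|V_\sigma-G|^2\lesssim(d/n)^{3/2}\le\eta\rho^2 .
$$

By (10), $\|m_\sigma-\theta_0\|_2^2=\varepsilon_n^2\le2L\rho^2+\zeta D^2\lesssim\rho^2$. By (11), the same order holds for $\hat m_\sigma$. Taking $y=G$, we obtain

$$
\|W_2(\pi_\sigma,\mu_G)\|_2+\|W_2(\hat\pi_\sigma,\hat\mu_G)\|_2\lesssim\sqrt\eta\,\rho. \tag{12}
$$

By (11) and (12), the means of $\mu_G$ and $\hat\mu_G$ differ by $O(\sqrt\eta\,\rho)$ in $\|\cdot\|_2$.

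**Step 3: from means to measures.** The event that $\bar\ell$ is $(n/2)$-strongly concave belongs to $\mathcal F$ and contains the good event. On it, (10) shows that $\mu_0$ and $\hat\mu_0$ are $L$-stable in the variable $x=\sqrt{n/2}\,\theta$. In that variable the tilt is $G/\sqrt{n/2}$, which given $\mathcal F$ is Gaussian with covariance $\succeq\delta I$.

Apply Proposition 5 conditionally on $\mathcal F$, average, and use (12). For every $T\ge1$,

$$
\|W_2(\pi_n,\hat\pi_n)\|_2\lesssim\rho\,\big(K_T\sqrt\eta+T^{-1/2}\big).
$$

Define $T>0$ by $K_T=\eta^{-1/4}$, so that $T\asymp(\log(1/\eta)/\log(2/\delta))^{1/L}$. If $T\ge1$, this proves (3). If $T<1$, then (3) follows from $\|W_2(\pi_n,\hat\pi_n)\|_2\lesssim\rho$, which holds by (11) and the covariance bound in (10). ∎

### B.3 The Number of Calls to the Algorithm

Let $u(\sigma)$ be the mean of $\mu_{V_\sigma}$ when $\bar\ell$ is $(n/2)$-strongly concave, and let it be $\theta_0$ otherwise. Step 2 above gives $\|u(\sigma)-m_\sigma\|_2\lesssim\sqrt\eta\,\rho$.

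Flipping $\sigma_i$ changes $u$ by at most $4L|g_i|/n$. Its Fourier–Walsh coefficients therefore satisfy $\mathbb E\sum_S|S|\,|u_S|^2\lesssim\rho^2$. Truncating at degree $b=\lceil1/\eta\rceil$ costs $O(\eta\rho^2)$ in mean square. Since truncation is an orthogonal projection, the truncation of $\sigma\mapsto\mathcal A(z_\sigma)$, averaged over the algorithm's randomness, is also within $O(\eta\rho^2)$ of $m_\sigma$.

There are at most $(k+1)^b$ coefficients. Centre the outputs at one independent call, and estimate each coefficient by an average over $M$ independent calls. The total variance is $O((k+1)^b\rho^2/M)$. Thus $M=\lceil(k+1)^b/\eta\rceil$ calls give a polynomial within $O(\eta\rho^2)$ of $m_\sigma$.

Use this polynomial in place of $\mathcal A(z_\sigma)$ in $J$, and add the calls to $\mathcal F$. Then (11) holds up to a constant, and so does Theorem 1.

### B.4 Proof for Theorem 2

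**(a)** Use the variables $x=\sqrt n\,\theta$ and $y=n^{-1/2}\sum_{i\le n}z_i$. Put $\omega^2=4\log(1/\eta)\ge4$. Let $\pi^\pm$ have density $1\pm b\sin\omega x$ relative to $\mathcal N(0,1)$.

- For $L>1$, take $b=\min\{1/4,(L-1)/(L+1)\}$. Both priors are then $L$-regular.
- For $L=1$, take $b=1/(2\omega^2)$. The second derivative of $\log(1\pm b\sin\omega x)$ is at most $b\omega^2/(1-b)\le1$, so both priors are log-concave.

Let $\mathbb E_0$ denote expectation under the Gaussian-prior posterior $\mathcal N(y/2,1/2)$. Then

$$
s_1:=\mathbb E_0\sin\omega x=\eta\sin(\omega y/2),\qquad s_2:=\mathbb E_0\sin^2\omega x\ge(1-\eta^4)/2 .
$$

The posterior means under $\pi^\pm$ are $y/2+\partial_y\log(1\pm bs_1)$. So the algorithm $y/2$ has squared excess error at most $\omega^2\eta^2/36\le\eta$ under both priors.

The two posterior expectations of the $\omega$-Lipschitz function $\sin\omega x$ differ by

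$$
\frac{2b(s_2-s_1^2)}{1-b^2s_1^2}\ge\frac{2b}{3}.
$$

Hence $W_2(\pi_n^+,\pi_n^-)\ge2b/(3\omega)$ for every dataset. Each data law is at least $3/4$ times the data law under the Gaussian prior. The two risks of any procedure therefore sum to at least $\frac34\cdot\frac12\cdot\frac{4b^2}{9\omega^2}$. Rescaling to $\theta$ proves (a).

**(b)** Let $a^2=1/(10n)$, and let $\pi$ be uniform on $\{\pm a\}^d$. Let $\mathcal A$ be its posterior mean $m$. Let $\pi'$ be the empirical measure of $M=2^{d/2}$ independent draws $\theta^1,\ldots,\theta^M$ from $\pi$, with posterior mean $m'$. Write $P,P'$ for the two data laws.

For $j\le2n$ and $y=\sum_{i\le j}z_i$, the likelihood ratio of $\theta$ against $P$ is

$$
\Lambda_\theta=\prod_{l\le d}\big(1+(\theta_l/a)\tanh(ay_l)\big).
$$

It satisfies $\mathbb E_{\theta\sim\pi}\mathbb E_P\Lambda_\theta^2\le(1+a^2j+a^4j^2)^d\le1.24^d$. Put $\gamma=1.24/\sqrt2<e^{-1/10}$.

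The density $r_j=dP'/dP$ at size $j$ is $M^{-1}\sum_i\Lambda_{\theta^i}$. At size $n$ we also have $r_n(m'-m)=M^{-1}\sum_i\Lambda_{\theta^i}(\theta^i-m)$, whose terms are centred given the data. Averaging over the draws,

$$
\mathbb E\,\mathbb E_P(r_{2n}-1)^2\le\gamma^d,\qquad \mathbb E\,\mathbb E_P|r_n(m'-m)|^2\le4a^2d\,\gamma^d .
$$

Since $|m'-m|\le2a\sqrt d$, some choice of the draws satisfies

$$
\mathbb E_P|r_{2n}-1|+\frac{\mathbb E_{P'}|m'-m|^2}{4a^2d}\le2\gamma^{d/2}.
$$

Fix it. This gives the bound on the excess error, and shows that $P$ and $P'$ are $o(1)$ apart in total variation.

A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. So with probability $1-o(1)$, a draw from $\pi$ has squared distance at least $4a^2d/10$ from the support of $\pi'$. Therefore $\mathbb E_PW_2^2(\pi_n,\pi'_n)\ge4a^2d(1/10-o(1))$.

Because $W_2^2(\pi_n,\pi'_n)\le4a^2d$, the same bound holds under the measure $P\wedge P'$. The two risks of any procedure sum to at least half of it. The larger one is at least $(1-o(1))d/(100n)$. ∎

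### B.5 Deferred Proofs in Section 3.2

**Logistic regression.** Here $-\nabla^2\ell=\phi(\langle x,\theta\rangle)xx^\top$, where $\phi$ is the logistic density, which is positive, bounded and Lipschitz. Restrict to the event $|\langle x,\theta\rangle|\le c_0$ for a large constant $c_0$, and bound the complement by Cauchy–Schwarz. This gives $-\mathbb E\nabla^2\ell\succeq cI$ on $\Theta$. The covariance of the score equals this matrix at $\theta_0$, and $\mathbb E|s|^4\le\mathbb E|x|^4\lesssim d^2$.

For fixed $\theta$ and a unit vector $u$, the variable $\phi(\langle x,\theta\rangle)\langle x,u\rangle^2$ is sub-exponential. Apply Bernstein's inequality over a $1/4$-net of the sphere and an $n^{-6}$-net of $\Theta$. There are $e^{O(d\log n)}$ pairs, so the deviation on the net is $O(\sqrt{d\log n/n})$ with probability at least $1-n^{-2}/2$.

The empirical and population Hessians are Lipschitz in $\theta$, with constants $O(n^{-1}\sum_i|x_i|^3)$ and $O(\mathbb E|x|^3)$. By Markov's inequality both are $O(n^4)$ with probability at least $1-n^{-2}/2$. This extends the bound to all of $\Theta$. ∎

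**Proof for Corollary 3.** Use $x=\sqrt n\,\theta$ and $\mu\propto e^{-|x|^2/2}\pi$, which is $L$-stable by (10). Then $\pi_n=\mu_{1,y}$ with $y=n^{-1/2}\sum_{i\le n}z_i$, and likewise for $\hat\pi$. Given $S$, the prior $\hat\pi$ is fixed and $y$ is Gaussian with covariance $\frac{k}{n+k}I\succeq\frac\delta2I$.

Let $\Phi=K\sqrt J+2R$. Proposition 5 with $T=N/n$, together with the triangle inequality, gives

$$
\mathbb E\big[W_2^2(\pi_n,\hat\pi_n)\mid S\big]^{1/2}\le\Phi(\pi)+\Phi(\hat\pi)\le2\Phi(\pi)+\iota .
$$

Finally, $\mathbb EJ(\pi)=e_n^2$ and $\mathbb ER(\pi)^2=\varepsilon_N^2$. ∎

### B.6 Proof for Theorem 4

Constants depend only on $(L,B)$. By taking a limit we may assume $r>0$, and by enlarging $C$ we may assume $n\ge2B+2$. Append the constant coordinate $r$ to $\hat\theta_j-\bar\theta_j$, and call the result $w_j$. Define

$$
h_j=\|w_j\|_2,\qquad g_j=\mathbb E(w_{j+1}\mid z_{1:j}),\qquad \nu_{j+1}=1-\|g_j\|_2^2/h_{j+1}^2 .
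$$

Since $\bar\theta_j$ is a martingale, condition 2 says that $\|g_j-w_j\|_2\le Bh_j/j$.

**A discrete frequency inequality.** Let $n<j<2N$, and let $\bar w_j$ be the average of $w_j$ over the $j+1$ leave-one-out subsets of $z_{1:j+1}$. By exchangeability,

$$
\|\bar w_j\|_2^2=\frac{h_j^2}{j+1}+\frac j{j+1}\,\mathbb E\big\langle w_j(z_{1:j-1},z_j),\,w_j(z_{1:j-1},z_{j+1})\big\rangle .
$$

The last expectation equals $(1-\nu_j)h_j^2$ plus the expected variance of $\mathbb E_\theta w_j(z_{1:j-1},\cdot)$ under $\pi_{j-1}$. Apply condition 1 to each coordinate. It bounds this variance by the fraction $L/(j-1+L)$ of the total conditional variance $\nu_jh_j^2$. Hence

$$
\|\bar w_j\|_2^2\le(1-c_j\nu_j)h_j^2,\qquad c_j:=\frac j{j+1}\cdot\frac{j-1}{j-1+L}. \tag{13}
$$

Order invariance gives $\mathbb E\langle w_j,g_j\rangle=\mathbb E\langle\bar w_j,w_{j+1}\rangle$. Also, $w_j$ is within $Bh_j/j$ of the line spanned by $g_j$ in $L^2$. Therefore

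$$
(1-B^2/j^2)\,h_j^2\,\|g_j\|_2^2\le(\mathbb E\langle w_j,g_j\rangle)^2\le(1-c_j\nu_j)\,h_j^2\,h_{j+1}^2 .
$$

Dividing by $h_j^2h_{j+1}^2$ yields

$$
c_j\nu_j\le\nu_{j+1}+B^2/j^2. \tag{14}
$$

**Two cases.** Let $m$ maximise $h_j/j^p$ over $n\le j\le2N$. If $m=2N$, then $h_j\le2^{-p}h_{2N}\le2^{-p}e_{2N}+r$ for all $j\le N$, as required.

Otherwise $h_{m+1}\le(1+1/m)^ph_m$ and $\|g_m\|_2\ge(1-B/m)h_m$. These give $\nu_{m+1}\le2(B+p)/m$. Since $\prod_{l=j}^ic_l^{-1}\lesssim(i/j)^{L+1}$, iterating (14) gives

$$
\nu_j\lesssim p\,m^L/j^{L+1}\qquad(n<j\le m).
$$

The restriction on $p$ makes each such $\nu_j$ at most $1/2$. We also have $(1-\nu_j)h_j^2=\|g_{j-1}\|_2^2\le(1+\frac B{j-1})^2h_{j-1}^2$. Thus

$$
\log\frac{h_m}{h_n}\le\sum_{j=n+1}^m\Big(\nu_j+\frac B{j-1}\Big)\lesssim p\,(N/n)^L .
$$

Finally, $e_j\le h_j\le(N/n)^ph_m$ for $j\le N$, and $h_n\le e_n+r$. ∎
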